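\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Nb}{\mathtt{N}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bT}{\mathbf{\Theta}}
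\newcommand{\Id}{\mathbf{Id}}
\newcommand{\uNN}{u_H^{\mathrm{nn}}}
\newcommand{\uC}{u_H^{\mathrm{c}}}
\newcommand{\dx}{\,\mathrm{d}x}

\begin{document}

\title[One network for arbitrarily many scales]{One neural network for arbitrarily many scales in numerical homogenization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known neural network approximations of coarse-scale surrogates in numerical homogenization grow with the ratio of the coarse to the fine scale. One may instead apply a small network repeatedly, from each scale to the next, but then the errors of all steps may add up. We prove that they need not. We consider diffusion problems on the torus, or on a cube with Dirichlet conditions, with arbitrary measurable symmetric coefficients of bounded contrast. For every tolerance $\eta$, we construct one local network with squared ReLU activation and $\mathcal O(|\log\eta|^{3d+1})$ parameters. Applied in a single fine-to-coarse sweep in exact arithmetic, it returns the stiffness matrix of a Localized Orthogonal Decomposition with relative error $\eta$, whatever the number of scales. The error is also uniform for a ReLU network, or any uniformly accurate trained model, that is combined with exact sparse matrix products. The network looks beyond the cell that it coarsens, and we show that this is indispensable for $d\ge2$. Every scheme that describes a cell by $n$ continuous variables computed from its own subcells, as in classical block renormalization, has a worst-case error of order at least $\min\{1,Jn^{-1/(d-1)}\}$ after $J\gtrsim\log(2n)$ dyadic steps.
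\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Numerical homogenization replaces an elliptic operator whose coefficient varies on many scales by a sparse matrix on a coarse mesh of size $H$. The Localized Orthogonal Decomposition (LOD) \cite{MalP14,AltHP21} and gamblets \cite{Owh17} achieve this without periodicity or scale separation. They require local problems to be solved on a mesh of size $h$ that resolves the finest scale $\eps$ of the coefficient, and this work recurs whenever the coefficient changes.

Kr\"opfl, Maier, and Peterseim \cite{KroMP22} proposed to delegate these local problems to one neural network that is shared by all patches of the coarse mesh; see \cite{BhaKRST24,ElaKM24,KroPU25} for related approaches. In \cite{KroMP23}, they proved that a ReLU network with $\mathcal O(h^{-2}|\log h|^4(|\log H|H/h)^{3d})$ parameters retains the $\mathcal O(H)$ accuracy of the LOD. D\"orich, Maier, and Ullmer \cite{DorMU26} lowered this to $\mathcal O(h^{-1}(H/h)^d)$ up to logarithms. A network of this type is tied to one resolution. Its input consists of all coefficient values on a patch, so a finer microstructure calls for a larger network and for new, more expensive training data.

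The natural remedy is to share the network among the scales as well. A fixed local rule would turn a fixed number of variables per cell into the same number of variables per cell of a coarser mesh, and would be repeated until the scale $H$ is reached. This is the idea of real-space renormalization \cite{Kin89}. It also underlies wavelet and multigrid homogenization \cite{BreB95,DorE98,MouDH98}, Brandt's accurate algebraic coarsening \cite{Bra00}, and recent hierarchical surrogates based on learning \cite{XuC26,ZhaAMC26}. The difficulty is that exact coarsening destroys sparsity, so that every step has to discard information. The resulting errors are not damped: a bias of one percent in the conductivity is handed unchanged to all coarser levels. In the rigorous results known to us, the rule therefore depends on the level or on the size of the problem. For $N$ fine unknowns, the gamblet transform and related factorizations use localization radii that grow like $\log N$ \cite{Owh17,OwhS19,SchSO21}, and sparsified Cholesky factorization tightens its tolerance from level to level \cite{KynLPSS16}. Networks that emulate multigrid cycles \cite{HeX19,HeiGE23} need few distinct weights, but they return to the finest mesh in every cycle and for every right-hand side.

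In this work, we show that one fixed local rule can be accurate for arbitrarily many scales. After introducing the setting in Section~\ref{sec:setting}, we construct in Section~\ref{sec:network}, for given ellipticity bounds and a tolerance $\eta$, a squared ReLU network with $\mathcal O(|\log\eta|^{3d+1})$ parameters. In exact arithmetic, $J$ rounds of this network turn the fine finite element matrix into a coarse bilinear form $s_J$ with
\begin{equation}\label{eq:intro}
a_H^h\le s_J\le(1+\eta)\,a_H^h\qquad\text{for all }J,
\end{equation}
where $a_H^h$ is the LOD form for a nested family of quasi-interpolation operators (Theorem~\ref{th:main}). The network does not depend on $H$, $h$, or $\eps$. Information flows only from fine to coarse, and a level is no longer needed once the next one has been computed. To our knowledge, this is the first arbitrarily accurate upscaling rule for general rough coefficients whose error is proved to be independent of the number of steps. If the sparse matrix products are kept outside the network, the result persists for ReLU networks and, more generally, for any uniformly accurate approximation of one fixed function on a bounded set (Theorem~\ref{th:inexact}).

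Section~\ref{sec:error} treats the error in the solution and the limit $h\to0$. For coefficients that are piecewise constant on the scale $\eps$, the LOD matrix of the continuous problem is obtained in $\mathcal O(\eps^{-d})$ operations and can be updated after a local change in $\mathcal O(1+\log(H/\eps))$ operations, both up to powers of $|\log\eta|$. In Section~\ref{sec:block}, we show that a result like \eqref{eq:intro} is impossible in dimension $d\ge2$ for continuous schemes in which a cell sees only its own subcells, as in \cite{Kin89}. However many variables such a scheme carries, its worst-case error grows linearly with the number of scales until it is of order one (Theorem~\ref{th:block}).

Several ingredients are known. A single step of our rule is the iterative form of the LOD due to Kornhuber, Peterseim, and Yserentant \cite{KorPY18}. The pairing of polynomial smoothing with a large coarsening factor comes from smoothed aggregation \cite{BreVV12}, and we use a classical multilevel estimate \cite{Osw94}. The new point is that the error of a step can be charged to the part of the energy that lives on its own scale. The lower bound uses the Borsuk--Ulam theorem as in \cite{HobR65,DeVHM89}, together with a new geometric construction that makes the losses on different scales add up.

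\subsection*{Notation}
Constants $C,c>0$, and those hidden in $\lesssim$, $\approx$, and $\mathcal O$, depend only on the dimension $d$ and the ellipticity bounds $\alpha,\beta$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|\cdot\|_2$ for the Euclidean and spectral norms. Matrices are set in bold. Inequalities between symmetric bilinear forms refer to the associated quadratic forms. All mesh sizes are powers of two, and distances between nodes are measured in the maximum norm.

\section{Coarse-Scale Surrogates and Their Recursive Computation}\label{sec:setting}

This section fixes the model problem, the surrogate to be approximated, and the way in which a network is applied across the scales.

\subsection{Setting}
Let $d\ge1$, $D=\R^d/\Z^d$, and $0<\alpha\le\beta$. We denote by $\fA$ the set of measurable symmetric matrix fields on $D$ with eigenvalues in $[\alpha,\beta]$. Given $A\in\fA$ and $f\in L^2(D)$ with mean zero, let $u\in H^1(D)$ be the solution with mean zero of
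\begin{equation}\label{eq:pde}
a(u,v):=\int_DA\nabla u\cdot\nabla v\dx=(f,v)\qquad\text{for all }v\in H^1(D).
\end{equation}
The homogeneous Dirichlet problem on $(0,1/2)^d$ is a special case. One extends $f$ oddly, and $A$ by $A(R_ix)=R_iA(x)R_i$, where the $R_i$ are the coordinate reflections.

Let $\calT_H$ be the Cartesian mesh of size $H$ and $V_H$ the space of continuous piecewise multilinear functions, with nodal basis $\Lambda_z^H$. The patch $\Nb^\ell(K)$ consists of $K\in\calT_H$ and $\ell$ layers of elements around it. We write $\fA_\eps$ for the coefficients in $\fA$ that are constant on the elements of $\calT_\eps$, which we call pixels. The Galerkin approximation of $u$ in $V_h$ with mean zero is $u_h$.

\subsection{Localized Orthogonal Decomposition}
The LOD is based on a local projection onto $V_H$. Since we need these projections to be nested, our choice differs from the one in \cite{KroMP23}. By \cite{CohDF92}, there is an even, compactly supported $\tilde\varphi\in L^2(\R)$ whose integer translates are biorthogonal to those of the hat function, and which is a finite linear combination of the functions $\tilde\varphi(2\cdot-i)$, $i\in\Z$. Denoting its $d$-fold tensor product by $\tilde\varphi$ as well, we set
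\[
\calI_Hv:=\sum_z\Big(\int_{\R^d}v(z+Hx)\,\tilde\varphi(x)\dx\Big)\Lambda_z^H .
\]
This is a projection onto $V_H$. Its functionals are linear combinations of those of $\calI_h$ if $h\le H$, and hence
\begin{equation}\label{eq:nested}
\calI_H\calI_h=\calI_H .
\end{equation}
The operator $\calI_H$ is local, is bounded on $L^2$ uniformly in $H$, and locally reproduces affine functions. The Bramble--Hilbert lemma thus gives, with some $C_I\ge1$,
\begin{align}
H^{-1}\|v-\calI_Hv\|+\|\nabla\calI_Hv\|&\le C_I\|\nabla v\|,\label{eq:I1}\\
H^{-1}\|v-\calI_Hv\|+\|\nabla(v-\calI_Hv)\|&\lesssim H\|\nabla^2v\|.\label{eq:I2}
\end{align}
The same estimates hold in $L^p$ for fixed $p\ge2$.

For $0\le h\le H$, with the convention $V_0:=H^1(D)$, the \emph{LOD form} is the symmetric bilinear form on $V_H$ defined by
\begin{equation}\label{eq:lod}
a_H^h(v,v):=\min\{a(w,w)\mid w\in V_h,\ \calI_Hw=v\}.
\end{equation}
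Its matrix is the stiffness matrix of the LOD with non-localized correctors. Estimate~\eqref{eq:I1} and the choice $w=v$ show that
\begin{equation}\label{eq:lodbounds}
\alpha C_I^{-2}\|\nabla v\|^2\le a_H^h(v,v)\le\beta\|\nabla v\|^2 .
\end{equation}
Since $\calI_H$ commutes with the reflections $R_i$, the LOD form of the Dirichlet problem is obtained by restriction to odd functions.

\subsection{Recursive application of a network}\label{ss:recursion}
Let $\ell$ be a power of two. It will serve at once as bandwidth, oversampling parameter, and coarsening factor. We always assume that $\ell\ge\ell_0$ for a sufficiently large constant $\ell_0$. In Sections~\ref{sec:network} and~\ref{sec:error}, we also assume $4\ell H\le1$, so that patches do not wrap around the torus.

A bilinear form $s$ on $V_h$ is represented by its scaled matrix $\bS[z,z']:=h^{2-d}s(\Lambda_z^h,\Lambda_{z'}^h)$. It has \emph{bandwidth} $\ell$ if $\bS[z,z']=0$ whenever $|z-z'|>\ell h$. In this case, the \emph{state} of an element of $\calT_h$ is the row of $\bS$ at its lower left vertex, viewed as a vector with $(2\ell+1)^d$ entries. We call $s$ \emph{admissible} if it is symmetric, has bandwidth $\ell$, and satisfies
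\[
\tfrac12\alpha C_I^{-2}\|\nabla v\|^2\le s(v,v)\le2\beta\|\nabla v\|^2\qquad\text{for all }v\in V_h.
\]

Let $h_j:=\ell^jh$ for $0\le j\le J$ and $H=h_J$. A map $\Psi$ \emph{generates} forms $s_j$ on $V_{h_j}$ as follows. The first form $s_0$ is the restriction of $a$ to $V_h$. For $j\ge1$, the state of $K\in\calT_{h_j}$ is the value of $\Psi$ at the states of the elements of $\calT_{h_{j-1}}$ in $\Nb^\ell(K)$. The map is the same for all $K$ and all $j$.

We use feedforward networks in the sense of \cite{PetV18,KroMP23} and identify them with their realizations. The depth is denoted by $L(\Psi)$ and the number of non-zero parameters by $M(\Psi)$. The activation is either the ReLU $x\mapsto\max\{0,x\}$ or its square.

\section{A Single Network for All Scales}\label{sec:network}

We first construct a coarsening step that preserves the bandwidth without any truncation. We then show that the errors of such steps do not accumulate, and finally realize the step by a network.

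\subsection{One coarsening step}\label{ss:step}
In this subsection, $H=\ell h$ and $s$ is an admissible form on $V_h$, with matrix $\bS$ and seminorm $\|\cdot\|_s$. We identify finite element functions with their nodal vectors. The space $\W:=\ker\calI_H|_{V_h}$ contains no non-zero constants, so $s$ is an inner product on it. Let $\calQ\colon V_h\to\W$ be the $s$-orthogonal projection. For $v\in V_H$, the function $v-\calQ v$ has the least energy among all $w\in V_h$ with $\calI_Hw=v$.

\begin{definition}[Accurate extension]\label{def:accurate}
A linear map $\calE\colon V_H\to V_h$ is \emph{$\delta$-accurate} for $s$ if
\[
\calI_H\calE v=v\quad\text{and}\quad\|\calE v-(v-\calQ v)\|_s\le\delta\,\|\calQ v\|_s\qquad\text{for all }v\in V_H .
\]
\end{definition}

It is essential that the error is measured against the corrector $\calQ v$ and not against $v$. On a scale on which little needs to be corrected, little error is committed.

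Let $\bP$ be the matrix of the embedding $V_H\subset V_h$, and let $\bW$ be the matrix of $\mathrm{id}-\calI_H$ on $V_h$. A matrix has \emph{reach} $r$ if its entries vanish for all pairs of nodes at a distance greater than $rH$. Both $\bP$ and $\bS$ have reach $1$, and reaches add under multiplication.

\begin{lemma}[cf.~\cite{KorPY18}]\label{lem:precond}
There are constants $c_0\in\mathbb N$ and $q\in(0,1)$, depending only on $d,\alpha,\beta$, and a symmetric matrix $\bB=\bW\bB=\bB\bW^T$, independent of $s$, with the following properties.
\begin{itemize}
\item[(i)] $\bB$ and $\bW$ have reach $c_0$ and commute with translations of the coarse mesh. Their entries do not depend on $h$.
\item[(ii)] $\|(\Id-\bB\bS)w\|_s\le q\|w\|_s$ for all $w\in\W$.
\item[(iii)] $\|\bS\|_2+\|\bW\|_2\lesssim1$, $\|\bB\|_2\lesssim\ell^2$, and $\|(\Id-\bB\bS)^i\|_2\lesssim\ell$ for all $i\ge0$.
\end{itemize}
\end{lemma}

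\begin{proof}
We take a damped additive Schwarz preconditioner for the Laplacian on $\W$; see Section~\ref{app:precond}.
\end{proof}

With $k:=\lfloor\ell/(4c_0+4)\rfloor$, the matrix
\begin{equation}\label{eq:Theta}
\bT:=\sum_{i=0}^{k-1}(\Id-\bB\bS)^i\,\bB
\end{equation}
has reach $\ell/4$ and is an approximate inverse of $\bS$ on $\W$. Given any approximation $\widetilde\bT$ of $\bT$, we define
\begin{equation}\label{eq:step}
\bE:=(\Id-\bW\widetilde\bT\bW^T\bS)\,\bP,\qquad\bS':=\ell^{2-d}\,\bE^T\bS\bE .
\end{equation}
If $\calE$ is the map with matrix $\bE$, then $\bS'$ is the scaled matrix of the form $s(\calE\cdot,\calE\cdot)$ on $V_H$.

\begin{lemma}\label{lem:step}
If $\widetilde\bT$ has reach $\ell/4+1$, then $\bS'$ is symmetric with bandwidth $\ell$, and $\calE$ is $\delta$-accurate with $\delta=q^k+C\|\widetilde\bT-\bT\|_2$. For $\widetilde\bT=\bT$, we have
\begin{equation}\label{eq:exactstep}
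\bE=(\Id-\bB\bS)^k\bP,\qquad\bS'=\ell^{2-d}\,\bP^T\bS\,(\Id-\bB\bS)^{2k}\bP .
\end{equation}
\end{lemma}

\begin{proof}
The growth of the stencil in the $k$ iterations is offset by the coarsening factor $\ell$. The details are in Section~\ref{app:step}.
\end{proof}

\subsection{Many coarsening steps}
A $\delta$-accurate step overestimates the minimal energy by a factor of at most $1+\delta^2$. After $J$ steps, this gives the bound $(1+\delta^2)^J$. The following lemma removes the dependence on $J$. Its main case is $\mu=0$; the parameter $\mu$ accounts for rounding in Remark~\ref{rem:relu}.

\begin{lemma}[No accumulation of errors]\label{lem:telescope}
Let $A\in\fA$, $s_0=a|_{V_h\times V_h}$, $\delta\le1/2$, and $0\le J\mu\le1/2$. Suppose that the forms $s_j$ on $V_{h_j}$, $1\le j\le J$, have the following property. If $s_{j-1}$ is admissible, then $s_j$ is symmetric with bandwidth $\ell$, and
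\[
e^{-\mu}s_j\le s_{j-1}(\calE_j\cdot,\calE_j\cdot)\le e^\mu s_j
\]
for some $\calE_j\colon V_{h_j}\to V_{h_{j-1}}$ that is $\delta$-accurate for $s_{j-1}$. Then all $s_j$ are admissible, and with $H=h_J$,
\[
e^{-J\mu}\,a_H^h\le s_J\le e^{J\mu}\,(1+C\delta^2\log\ell)\,a_H^h .
\]
\end{lemma}

\begin{proof}
Let $w$ be the minimizer in \eqref{eq:lod}. We show that step $j$ raises the energy of the projections of $w$ by at most $C\delta^2\|\nabla(\calI_{h_{j-1}}-\calI_{h_j})w\|^2$, and that these terms are summable uniformly in $J$. The full argument is given in Section~\ref{app:telescope}.
\end{proof}

\subsection{Realization by neural networks}
We can now state the main result.

\begin{theorem}[One network for all scales]\label{th:main}
Let $\eta\in(0,1/4)$. There are a power of two $\ell\approx|\log\eta|$ and a squared ReLU network $\Psi_\eta$, both depending only on $d,\alpha,\beta,\eta$, with
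\begin{itemize}
\item[(i)] $L(\Psi_\eta)\lesssim|\log\eta|$,
\item[(ii)] $M(\Psi_\eta)\lesssim|\log\eta|^{3d+1}$,
\end{itemize}
such that the following holds. For every $A\in\fA$, every $H\le1/(4\ell)$, and every $J\ge1$, the form generated by $\Psi_\eta$ from the mesh size $h=\ell^{-J}H$ satisfies
\begin{equation}\label{eq:main}
a_H^h\le s_J\le(1+\eta)\,a_H^h .
\end{equation}
Given $s_0$, the computation of $s_1,\dots,s_J$ takes $\mathcal O(h^{-d}|\log\eta|^{2d+1})$ exact arithmetic operations in total.
\end{theorem}

\begin{proof}
A column of $\bS'$ in \eqref{eq:exactstep} results from $\mathcal O(\ell)$ local matrix-vector products, which a squared ReLU network performs exactly. Lemmas~\ref{lem:step} and~\ref{lem:telescope} then give \eqref{eq:main}. See Section~\ref{app:main}.
\end{proof}

The weights of $\Psi_\eta$ are explicit. A trained network would only approximate this map, and arbitrary small errors in $\bS'$ do accumulate: if each step is multiplied by $1+\tau$, the result is at least $(1+\tau)^Ja_H^h$. The situation changes if the network predicts $\bT$ and the sparse products in \eqref{eq:step} are carried out exactly.

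For a coarse element $K$, let $\bT_K$ be the block of $\bT$ whose columns belong to the lower left vertices of the fine elements in $K$, and whose rows belong to the fine nodes in $\Nb^{\ell/4}(K)$. It contains all non-zero entries of these columns and is a fixed polynomial function $\bT_K(\mathbf x)$ of the states $\mathbf x$ in $\Nb^\ell(K)$. Let $\mathfrak S_\ell$ be the set of all inputs $\mathbf x$ that come from admissible forms. This is a bounded set in a space of dimension $\mathcal O(\ell^{3d})$, and it depends only on $d,\alpha,\beta,\ell$.

\begin{theorem}[Inexact networks]\label{th:inexact}
Let $0<\tau\le c\,\ell^{-d/2}$, and let $\Psi$ be any map with
\begin{equation}\label{eq:train}
\|\Psi(\mathbf x)-\bT_K(\mathbf x)\|_2\le\tau\qquad\text{for all }\mathbf x\in\mathfrak S_\ell .
\end{equation}
On each level, assemble $\widetilde\bT$ from the outputs of $\Psi$ and apply \eqref{eq:step}. Then, for all $A,H,J,h$ as in Theorem~\ref{th:main},
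\[
a_H^h\le s_J\le\big(1+Ce^{-c\ell}+C\ell^{d+1}\tau^2\big)\,a_H^h .
\]
Condition \eqref{eq:train} is met by a ReLU network with $L(\Psi)\lesssim\ell\log(\ell/\tau)$ and $M(\Psi)\lesssim\ell^{4d+1}\log(\ell/\tau)$.
\end{theorem}

\begin{proof}
In \eqref{eq:step}, the error of the network acts only on the corrector. It is therefore of the type allowed in Definition~\ref{def:accurate}. See Section~\ref{app:inexact}.
\end{proof}

Thus a single approximation problem of fixed dimension has to be solved, and its solution serves all coefficients at all resolutions. We do not claim that a particular training algorithm achieves \eqref{eq:train}.

\begin{remark}[Rounding and pure ReLU networks]\label{rem:relu}
Suppose that the entries of $\bS'$ in \eqref{eq:exactstep} are computed with errors of at most $\tau$. Symmetrize the result and reset its diagonal so that all row sums vanish. The error matrix $\mathbf F$ then satisfies
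\[
v^T\mathbf Fv=-\tfrac12\sum_{z,z'}\mathbf F[z,z']\,(v(z)-v(z'))^2 .
\]
Writing each difference as a sum along at most $d\ell$ edges shows that Lemma~\ref{lem:telescope} applies with $\mu\lesssim\ell^{d+2}\tau$. The relative error thus remains $\mathcal O(\eta)$ if $\tau\le c\,\eta\,\ell^{-d-2}/J$. By Section~\ref{app:inexact}, a ReLU network with $\mathcal O(\ell^{3d+1}(\ell+\log J))$ parameters reaches this accuracy. If no exact products are available, the dependence on the fine scale is therefore at most of order $\log\log(H/h)$.
\end{remark}

\section{Error Analysis of the Recursive Surrogate Model}\label{sec:error}

We now pass from the matrices to the solutions, first for a fixed fine mesh and then for the continuous problem.

\subsection{Error in the solution}
Let $\uNN\in V_H$ be the function with mean zero that solves $s_J(\uNN,v)=(f,v)$ for all $v\in V_H$.

\begin{theorem}[Coarse-scale and energy error]\label{th:solution}
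Let $s_J$ be obtained as in Theorem~\ref{th:main} or Theorem~\ref{th:inexact}, with extensions $\calE_1,\dots,\calE_J$, and suppose that \eqref{eq:main} holds with $\eta\in(0,1/4)$. Then
\[
\|u_h-\uNN\|\lesssim(H+\eta)\|f\|,\qquad\|\nabla(u_h-\calE_1\cdots\calE_J\uNN)\|\lesssim(H+\eta^{1/2})\|f\| .
\]
\end{theorem}

\begin{proof}
We compare with the LOD solution for the form $a_H^h$; see Section~\ref{app:solution}.
\end{proof}

For $\eta=H$, we recover the $\mathcal O(H)$ accuracy of \cite[Thm.~4.3]{KroMP23} with $\mathcal O(|\log H|^{3d+1})$ parameters, or with $\mathcal O(|\log H|^{4d+2})$ parameters in the ReLU variant of Theorem~\ref{th:inexact}. Neither bound involves the fine scale.

The sweep also decouples the levels of the fine-scale operator. This yields an analogue of the gamblet transform in which the cost $\mathcal O(N\log^{2d+1}N)$ from \cite{OwhS19}, with $N=h^{-d}$, is replaced by $\mathcal O(N|\log\eta|^{2d+1})$ for a relative accuracy $\eta$.

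\begin{corollary}[Block diagonalization]\label{cor:gamblet}
In the setting of Theorem~\ref{th:main}, let $w\in V_h$, $w_j:=\calI_{h_j}w$, and $y_j:=w_{j-1}-\calE_jw_j\in\ker\calI_{h_j}|_{V_{h_{j-1}}}$. Then
\[
\Big|\,a(w,w)-s_J(w_J,w_J)-\sum_{j=1}^Js_{j-1}(y_j,y_j)\Big|\lesssim\eta\,a(w,w).
\]
The map $w\mapsto(w_J,y_1,\dots,y_J)$ and its inverse can be applied in $\mathcal O(h^{-d}|\log\eta|^{d+1})$ operations.
\end{corollary}

\begin{proof}
See Section~\ref{app:gamblet}.
\end{proof}

\subsection{The continuous problem}
Since the network does not depend on $h$, we may refine the initial mesh at will. For pixel coefficients, the levels below the pixel size are cheap, because most of their states coincide.

\begin{theorem}[Removal of the fine mesh]\label{th:continuum}
Let $\Psi_\eta$, $H$, and $h=\ell^{-J}H$ be as in Theorem~\ref{th:main}. For every $A\in\fA$ and all sufficiently large $J$,
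\begin{equation}\label{eq:continuum}
a_H^0\le s_J\le(1+2\eta)\,a_H^0 .
\end{equation}
There is $\theta=\theta(d,\alpha,\beta)>0$ such that the following holds for all $A\in\fA_\eps$ with $\eps\le H$.
\begin{itemize}
\item[(i)] If $h\le c\,\eps\,\eta^{1/\theta}$, then \eqref{eq:continuum} holds and $\|u-\uNN\|\lesssim(H+\eta)\|f\|$.
\item[(ii)] For the largest such $h$, the form $s_J$ can be computed from the pixel values in $\mathcal O(\eps^{-d}|\log\eta|^{4d+2})$ operations.
\item[(iii)] If the intermediate states in {\rm(ii)} are kept, then $s_J$ can be updated after a change of one pixel in $\mathcal O\big(|\log\eta|^{4d+1}\log(H/(\eps\eta))\big)$ operations.
\end{itemize}
\end{theorem}

\begin{proof}
We combine \eqref{eq:main} with a regularity estimate and count the distinct states on each level; see Section~\ref{app:continuum}.
\end{proof}

\section{Is Oversampling Necessary? -- Limits of Block Renormalization}\label{sec:block}

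Our network reads a patch around the cell that it coarsens. Classical renormalization \cite{Kin89} uses only the subcells of the cell itself. One might hope to compensate for this by carrying more variables than an effective tensor, for example latent variables that are learned from data. We show that no finite number of variables suffices.

\subsection{A lower bound}
In this section, $J:=\log_2(H/\eps)\ge1$ counts dyadic steps.

\begin{definition}[Block scheme]\label{def:block}
A \emph{block scheme with $n$ variables} assigns to each dyadic cube $K$ with side length in $[\eps,H]$ a state $\sigma_K(A)\in\R^n$ that is a continuous function of the pixel values of $A\in\fA_\eps$ in $K$. If $K$ is not a pixel, $\sigma_K(A)$ must be determined by the states of its $2^d$ children. The scheme returns an approximation of $u$ that depends only on $f$ and on the states $\sigma_K(A)$, $K\in\calT_H$.
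\end{definition}

The rules may depend on the level and the position, and their cost is not restricted. A scheme with coarsening factor $2^p$ is included if $n$ is replaced by $2^{pd}n$.

\begin{theorem}[Errors of block schemes accumulate]\label{th:block}
Let $d\ge2$, $\alpha<\beta$, $f(x)=\sin(2\pi x_1)$, and $J\ge C\log(2n)$. For every block scheme with $n$ variables, there are scalar coefficients $A^+,A^-\in\fA_\eps$ such that $\sigma_K(A^+)=\sigma_K(A^-)$ for all $K\in\calT_H$, while the corresponding solutions of \eqref{eq:pde} satisfy
\[
\|u^+-u^-\|\ge c\,\min\{1,\;J\,n^{-1/(d-1)}\}.
\]
In particular, the error of the scheme is at least half of this bound for one of the two coefficients.
\end{theorem}

\begin{proof}
We place small patterns on both sides of the midplane of a cube. The energy depends on how their signs are correlated across the plane, and the states of the children cannot record all signs. The patterns occupy a fraction of order $n^{-1/(d-1)}$ of the cube, so the construction can be repeated on the remainder at finer scales. The complete proof is in Section~\ref{app:block}.
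\end{proof}

The constants do not depend on $H$, so a finer target mesh does not help. For small $\eta$ and large $J$, an accuracy $\eta$ requires $n\gtrsim(J/\eta)^{d-1}$ variables.

\subsection{What can be achieved with and without neighbors}
The linear growth in $J$ is the true behavior of block schemes, up to the exponent of $n$.

\begin{proposition}\label{prop:block}
Let $d\ge2$. There is $\gamma=\gamma(d,\alpha,\beta)>0$ such that, for all $n$, $H$, and $J\ge1$, some block scheme with $n$ variables has an $L^2$-error of at most $C(H+Jn^{-\gamma})\|f\|$ for all $A\in\fA_\eps$ and all $f$.
\end{proposition}

\begin{proof}
The state is a coarsened Dirichlet-to-Neumann matrix; see Section~\ref{app:blockupper}.
\end{proof}

\begin{remark}[One layer of neighbors suffices]\label{rem:layer}
Change Definition~\ref{def:block} so that the state of $K$ is computed from the $4^d$ cubes of half its size that meet $\overline K$, instead of the $2^d$ children. Our recursion, with $h$ sufficiently small, fits into this format. A pixel stores its coefficient value. A larger cube of side length $\rho$ stores the states of its elements on the coarsest level $j$ with $4\ell h_j\le\rho$, which are $\mathcal O(\ell^{3d})$ numbers. Their computation involves only data within the distance $2\ell h_j\le\rho/2$ of the cube; cf.~Section~\ref{app:continuum}. By Theorem~\ref{th:solution}, the error with $n$ variables is then at most
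\[
C\big(H+\exp(-c\,n^{1/(3d)})\big)\|f\|\qquad\text{for all }J .
\]
\end{remark}

\section{Conclusion and Outlook}

For symmetric coefficients of bounded contrast, the passage from one scale to the next can be described by finitely many variables per cell and one local polynomial map, with an arbitrarily small error that does not grow under iteration. A network for numerical homogenization therefore does not have to grow with the resolution of the microstructure. Only the number of its evaluations does. The analysis suggests two design rules. The network must see neighboring cells, and its errors should enter through the correctors of a Galerkin product.

Several questions remain open. Our constants depend on the contrast and have not been optimized, and we have not treated general domains or non-symmetric coefficients. We do not know whether the term $\log J$ in Remark~\ref{rem:relu} is necessary for pure ReLU networks, nor the optimal exponent of $n$ for block schemes. It would also be useful to replace the uniform condition \eqref{eq:train} by a bound on the mean training loss.

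\begin{thebibliography}{KynLPSS16}
\small

\bibitem[AltHP21]{AltHP21} R.~Altmann, P.~Henning, and D.~Peterseim. Numerical homogenization beyond scale separation. \emph{Acta Numer.} 30, 2021.

\bibitem[BhaKRST24]{BhaKRST24} K.~Bhattacharya, N.~Kovachki, A.~Rajan, A.~M. Stuart, and M.~Trautner. Learning homogenization for elliptic operators. \emph{SIAM J. Numer. Anal.} 62, 2024.

\bibitem[BonGL13]{BonGL13} A.~Bonito, J.-L. Guermond, and F.~Luddens. Regularity of the Maxwell equations in heterogeneous media and Lipschitz domains. \emph{J. Math. Anal. Appl.} 408, 2013.

\bibitem[Bra00]{Bra00} A.~Brandt. General highly accurate algebraic coarsening. \emph{Electron. Trans. Numer. Anal.} 10, 2000.

\bibitem[BreB95]{BreB95} M.~E. Brewster and G.~Beylkin. A multiresolution strategy for numerical homogenization. \emph{Appl. Comput. Harmon. Anal.} 2, 1995.

\bibitem[BreVV12]{BreVV12} M.~Brezina, P.~Van\v{e}k, and P.~S. Vassilevski. An improved convergence analysis of smoothed aggregation algebraic multigrid. \emph{Numer. Linear Algebra Appl.} 19, 2012.

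\bibitem[CohDF92]{CohDF92} A.~Cohen, I.~Daubechies, and J.-C. Feauveau. Biorthogonal bases of compactly supported wavelets. \emph{Comm. Pure Appl. Math.} 45, 1992.

\bibitem[DeVHM89]{DeVHM89} R.~A. DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.

\bibitem[DorE98]{DorE98} M.~Dorobantu and B.~Engquist. Wavelet-based numerical homogenization. \emph{SIAM J. Numer. Anal.} 35, 1998.

\bibitem[DorMU26]{DorMU26} B.~D\"orich, R.~Maier, and L.~Ullmer. Complexity bounds on neural networks for the solution of structured linear systems of equations. arXiv:2603.19043, 2026.

\bibitem[ElaKM24]{ElaKM24} M.~Elasmi, F.~Krumbiegel, and R.~Maier. Neural numerical homogenization based on Deep Ritz corrections. arXiv:2411.14084, 2024.

\bibitem[Gri85]{Gri85} P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem[HeX19]{HeX19} J.~He and J.~Xu. MgNet: A unified framework of multigrid and convolutional neural network. \emph{Sci. China Math.} 62, 2019.

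\bibitem[HeiGE23]{HeiGE23} C.~Hei\ss, I.~G\"uhring, and M.~Eigel. Multilevel CNNs for parametric PDEs. \emph{J. Mach. Learn. Res.} 24, 2023.

\bibitem[HobR65]{HobR65} C.~R. Hobby and J.~R. Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.} 16, 1965.

\bibitem[Kin89]{Kin89} P.~R. King. The use of renormalization for calculating effective permeability. \emph{Transp. Porous Media} 4, 1989.

\bibitem[KorPY18]{KorPY18} R.~Kornhuber, D.~Peterseim, and H.~Yserentant. An analysis of a class of variational multiscale methods based on subspace decomposition. \emph{Math. Comp.} 87, 2018.

\bibitem[KroMP22]{KroMP22} F.~Kr\"opfl, R.~Maier, and D.~Peterseim. Operator compression with deep neural networks. \emph{Adv. Contin. Discrete Models}, 2022. arXiv:2105.12080.

\bibitem[KroMP23]{KroMP23} F.~Kr\"opfl, R.~Maier, and D.~Peterseim. Neural network approximation of coarse-scale surrogates in numerical homogenization. \emph{Multiscale Model. Simul.} 21, 2023. arXiv:2209.02624.

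\bibitem[KroPU25]{KroPU25} F.~Kr\"opfl, D.~Peterseim, and E.~Ullmann. Neural network localized orthogonal decomposition for numerical homogenization of diffusion operators with random coefficients. arXiv:2509.12896, 2025.

\bibitem[KynLPSS16]{KynLPSS16} R.~Kyng, Y.~T. Lee, R.~Peng, S.~Sachdeva, and D.~A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. In \emph{Proc. 48th ACM STOC}, 2016.

\bibitem[MalP14]{MalP14} A.~M{\aa}lqvist and D.~Peterseim. Localization of elliptic multiscale problems. \emph{Math. Comp.} 83, 2014.

\bibitem[Mey63]{Mey63} N.~G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa} 17, 1963.

\bibitem[Osw94]{Osw94} P.~Oswald. \emph{Multilevel Finite Element Approximation}. Teubner, 1994.

\bibitem[Owh17]{Owh17} H.~Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. \emph{SIAM Rev.} 59, 2017.

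\bibitem[OwhS19]{OwhS19} H.~Owhadi and C.~Scovel. \emph{Operator-Adapted Wavelets, Fast Solvers, and Numerical Homogenization}. Cambridge University Press, 2019.

\bibitem[PetV18]{PetV18} P.~Petersen and F.~Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. \emph{Neural Netw.} 108, 2018.

\bibitem[SchSO21]{SchSO21} F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.} 19, 2021.

\bibitem[XuC26]{XuC26} N.~Xu and S.~Chen. Neural-embedded graphical model for self-consistent hierarchical upscaling of complex composites. arXiv:2608.15570, 2026.

\bibitem[Yar17]{Yar17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Netw.} 94, 2017.

\bibitem[ZhaAMC26]{ZhaAMC26} H.~Zhai, R.~Ahmad, T.~Mukerji, and W.~Cai. A convolutional neural network surrogate for hierarchical homogenization: fast elastic moduli prediction of digital rocks. arXiv:2606.25275, 2026.

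\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:network}}

\subsection{Proof of Lemma~\ref{lem:precond}}\label{app:precond}
By \eqref{eq:I1}, we have
\begin{equation}\label{eq:poincareW}
\|w\|\le C_IH\|\nabla w\|\qquad\text{for all }w\in\W .
\end{equation}
Let $\mathcal N_h$ be the nodal interpolation onto $V_h$. For $w\in\W$ and a coarse node $z$, set
\[
w_z:=(\mathrm{id}-\calI_H)\,\mathcal N_h(\Lambda_z^Hw).
\]
Then $\sum_zw_z=w$. Since $\calI_H$ is local, there is a constant $c_1$ such that $w_z$ lies in
\[
\W_z:=\{y\in\W\mid\operatorname{supp}y\subset z+[-c_1H,c_1H]^d\}.
\]
On piecewise polynomials of coordinate degree two, $\mathcal N_h$ is stable in the $H^1$-seminorm. Hence \eqref{eq:I1} and \eqref{eq:poincareW} give
\begin{equation}\label{eq:stabledec}
\sum_z\|\nabla w_z\|^2\lesssim\sum_z\|\nabla(\Lambda_z^Hw)\|^2\lesssim\|\nabla w\|^2+H^{-2}\|w\|^2\lesssim\|w\|_s^2 .
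\end{equation}

For $v\in V_h$, define $T_zv\in\W_z$ by $(\nabla T_zv,\nabla y)=s(v,y)$ for all $y\in\W_z$, and let $T:=\sum_zT_z$. Then $s(Tv,v')=\sum_z(\nabla T_zv,\nabla T_zv')$, so $T$ is self-adjoint and non-negative on $(\W,s)$. For $w\in\W$, estimate \eqref{eq:stabledec} yields
\[
\|w\|_s^2=\sum_z(\nabla T_zw,\nabla w_z)\lesssim s(Tw,w)^{1/2}\|w\|_s .
\]
The supports of the spaces $\W_z$ overlap at most $C_1$ times, where $C_1$ depends only on $d$. Therefore
\[
\|Tw\|_s^2\le2\beta C_1\sum_z\|\nabla T_zw\|^2=2\beta C_1\,s(Tw,w).
\]
The spectrum of $T$ on $\W$ thus lies in $[c,2\beta C_1]$.

Let $\bS_\Delta$ be the scaled stiffness matrix of the Laplacian, and let the columns of $\mathbf Z_z$ form a Euclidean orthonormal basis of $\W_z$. We define
\[
\bB:=\frac1{2\beta C_1}\sum_z\mathbf Z_z\,(\mathbf Z_z^T\bS_\Delta\mathbf Z_z)^{-1}\,\mathbf Z_z^T .
\]
This matrix is symmetric and maps into $\W$, so $\bB=\bW\bB=\bB\bW^T$. Property (i) holds because the construction is local and invariant under scaling and coarse translations. Since $\bB\bS$ is the matrix of $T/(2\beta C_1)$, we obtain (ii).

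For (iii), recall that $\|v\|^2\approx h^d\|v\|_2^2$ on $V_h$. The inverse inequality gives $\|\bS\|_2\lesssim1$, and the $L^2$-stability of $\calI_H$ gives $\|\bW\|_2\lesssim1$. By \eqref{eq:poincareW}, we have $w^T\bS_\Delta w\gtrsim\ell^{-2}\|w\|_2^2$ on $\W$. With the bounded overlap, this shows $\|\bB\|_2\lesssim\ell^2$. Finally, the definition of $\calQ$ means that
\begin{equation}\label{eq:annihilate}
\bW^T\bS(v-\calQ v)=0\qquad\text{for all }v\in V_h .
\end{equation}
Hence $y:=(\Id-\bB\bS)^iv-v=\big((\Id-\bB\bS)^i-\Id\big)\calQ v$ lies in $\W$ and satisfies $\|y\|_s\le2\|v\|_s\lesssim h^{-1}\|v\|$. By \eqref{eq:poincareW}, we conclude that $\|y\|\lesssim\ell\|v\|$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
The matrix $\bE$ has reach $\ell/4+2c_0+3$. Hence $\bS'$ has reach $\ell/2+4c_0+7$, which is at most $\ell$ for $\ell\ge\ell_0$. For a matrix on the coarse mesh, this means bandwidth $\ell$. Symmetry is clear.

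Since $\calE v-v\in\W$, we have $\calI_H\calE v=v$. By \eqref{eq:annihilate},
\[
\calE v-(v-\calQ v)=(\Id-\bW\widetilde\bT\bW^T\bS)\,\calQ v .
\]
Every term in the expansion of \eqref{eq:Theta} begins and ends with $\bB$, so $\bW\bT\bW^T=\bT$. Summing the geometric series gives $\Id-\bT\bS=(\Id-\bB\bS)^k$. For $\mathbf X:=\bW(\widetilde\bT-\bT)\bW^T$ and any $w\in V_h$, we have
\[
\|\mathbf X\bS w\|_s\le\|\bS^{1/2}\mathbf X\bS^{1/2}\|_2\,\|w\|_s\lesssim\|\widetilde\bT-\bT\|_2\,\|w\|_s .
\]
Together with Lemma~\ref{lem:precond}(ii), this proves the accuracy. The second formula in \eqref{eq:exactstep} follows from the first and from $(\Id-\bB\bS)^T\bS=\bS(\Id-\bB\bS)$. \qed

\subsection{Proof of Lemma~\ref{lem:telescope}}\label{app:telescope}
\emph{Step 1: One level.} In the setting of Section~\ref{ss:step}, let $\calE$ be $\delta$-accurate. Let $w\in V_h$, $v:=\calI_Hw$, and $v^*:=v-\calQ v$. The function $v^*$ is $s$-orthogonal to $\W$, and $\W$ contains both $w-v^*$ and $\calE v-v^*$. Therefore
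\[
\|w\|_s^2=\|v^*\|_s^2+\|w-v^*\|_s^2,\qquad\|\calE v\|_s^2\le\|v^*\|_s^2+\delta^2\|v-v^*\|_s^2 .
\]
We insert $\|v-v^*\|_s^2\le2\|w-v^*\|_s^2+2\|w-v\|_s^2$ and use $2\delta^2\le1$. This gives the key inequality
\begin{equation}\label{eq:key}
\|\calE\calI_Hw\|_s^2\le\|w\|_s^2+2\delta^2\,\|w-\calI_Hw\|_s^2\qquad\text{for all }w\in V_h .
\end{equation}
In particular, $\|\calE v\|_s\le\|v\|_s$ for $v\in V_H$.

\emph{Step 2: Admissibility and the lower bound.} The form $s_0$ is admissible. Suppose that $s_0,\dots,s_{j-1}$ are admissible, and let $v\in V_{h_j}$. The last statement of Step~1 gives the upper bound in
\begin{equation}\label{eq:apriori}
e^{-j\mu}a_{h_j}^h(v,v)\le s_j(v,v)\le e^{j\mu}a(v,v).
\end{equation}
For the lower bound, set $\tilde w:=\calE_1\cdots\calE_jv\in V_h$. Then $s_j(v,v)\ge e^{-j\mu}a(\tilde w,\tilde w)$, and \eqref{eq:nested} shows that $\calI_{h_j}\tilde w=\calI_{h_j}\cdots\calI_{h_1}\tilde w=v$. So $\tilde w$ competes in \eqref{eq:lod}, and \eqref{eq:apriori} follows. Since $e^{j\mu}<2$, estimates \eqref{eq:apriori} and \eqref{eq:lodbounds} show that $s_j$ is admissible.

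\emph{Step 3: A multilevel estimate.} Let $w\in H^1(D)$, with Fourier coefficients $\hat w(\kappa)$, $\kappa\in\Z^d$, and let $\rho$ be a mesh size. We apply \eqref{eq:I2} to the frequencies $|\kappa|\le1/\rho$ and the $L^2$-stability of $\calI_\rho$ to the others. This gives
\[
\|w-\calI_\rho w\|^2\lesssim\sum_\kappa\min\{1,\rho|\kappa|\}^4\,|\hat w(\kappa)|^2 .
\]
The sum of $\rho^{-2}\min\{1,\rho|\kappa|\}^4$ over all dyadic $\rho$ is at most $C|\kappa|^2$. With the inverse inequality, we obtain
\[
\sum_\rho\|\nabla(\calI_{\rho/2}-\calI_\rho)w\|^2\lesssim\sum_\rho\rho^{-2}\|w-\calI_\rho w\|^2\lesssim\|\nabla w\|^2 .
\]
Set $w_j:=\calI_{h_j}w$. Each difference $w_{j-1}-w_j$ is a sum of $\log_2\ell$ dyadic differences, so
\begin{equation}\label{eq:square}
\sum_{j=1}^J\|\nabla(w_{j-1}-w_j)\|^2\lesssim\log\ell\;\|\nabla w\|^2 .
\end{equation}

\emph{Step 4: The upper bound.} Let $v\in V_H$, and let $w\in V_h$ be the minimizer in \eqref{eq:lod}. Then $w_0=w$, $w_J=v$, and $w_j=\calI_{h_j}w_{j-1}$. We apply \eqref{eq:key} to $s_{j-1}$ and $w_{j-1}$, and bound its last term by \eqref{eq:apriori}. The result is
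\[
e^{-j\mu}s_j(w_j,w_j)\le e^{-(j-1)\mu}s_{j-1}(w_{j-1},w_{j-1})+2\delta^2\beta\,\|\nabla(w_{j-1}-w_j)\|^2 .
\]
Summing over $j$ and using \eqref{eq:square}, we arrive at
\[
e^{-J\mu}s_J(v,v)\le(1+C\delta^2\log\ell)\,a(w,w).
\]
Since $a(w,w)=a_H^h(v,v)$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
Let $\delta:=q^k$. Since $k\approx\ell$, we can choose $\ell\approx|\log\eta|$ such that
\begin{equation}\label{eq:choice}
C_*\,\delta\log\ell\le\eta
\end{equation}
for a sufficiently large constant $C_*$. By Lemmas~\ref{lem:step} and~\ref{lem:telescope} with $\mu=0$, the recursion \eqref{eq:exactstep} satisfies \eqref{eq:main}. It remains to realize one step by a network.

Let $z$ be the lower left vertex of a coarse element $K$ and $\mathbf e_z$ the corresponding unit vector. As $\bS'$ is symmetric, the state of $K$ is $\bS'\mathbf e_z$. It is computed by
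\begin{equation}\label{eq:iteration}
\mathbf y_0:=\bP\mathbf e_z,\qquad\mathbf y_{i+1}:=\mathbf y_i-\bB(\bS\mathbf y_i),\qquad\bS'\mathbf e_z=\ell^{2-d}\,\bP^T(\bS\mathbf y_{2k}).
\end{equation}
The vectors $\mathbf y_i$ and $\bS\mathbf y_i$, $i\le2k$, are supported within $\ell/2+2$ coarse layers of $z$. So they have $\mathcal O(\ell^{2d})$ entries, and only the rows of $\bS$ in $\Nb^\ell(K)$ are used. Each row of $\bS$, $\bB$, and $\bP^T$ has $\mathcal O(\ell^d)$ non-zero entries. By Lemma~\ref{lem:precond}(i), the computation is the same for every $K$ and on every level.

For $\varrho(x):=\max\{0,x\}^2$, we have
\[
4xy=\varrho(x+y)+\varrho(-x-y)-\varrho(x-y)-\varrho(y-x).
\]
Four neurons thus form a product or, with $y=1$, pass a value to the next layer. An iteration in \eqref{eq:iteration} takes three hidden layers. The first forms the products of the entries of $\bS$ and $\mathbf y_i$, the second holds $\bS\mathbf y_i$, and the third holds $\mathbf y_{i+1}$. The $\mathcal O(\ell^{3d})$ inputs and $\mathbf y_i$ are passed along. Each layer has $\mathcal O(\ell^{3d})$ non-zero parameters, and there are $\mathcal O(\ell)$ layers. This proves (i) and (ii). The network is evaluated $\sum_{j=1}^Jh_j^{-d}\le2(\ell h)^{-d}$ times, which gives the operation count. \qed

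\subsection{Proof of Theorem~\ref{th:inexact}}\label{app:inexact}
Suppose that the form on the current level is admissible. Then all inputs of $\Psi$ lie in $\mathfrak S_\ell$. The assembled matrix $\widetilde\bT$ has reach $\ell/4+1$. Its blocks have disjoint sets of columns, and each row meets $\mathcal O(\ell^d)$ blocks. The Cauchy--Schwarz inequality therefore gives $\|\widetilde\bT-\bT\|_2\lesssim\ell^{d/2}\tau$. By Lemma~\ref{lem:step}, the step is $\delta$-accurate with $\delta=q^k+C\ell^{d/2}\tau\le1/2$. Lemma~\ref{lem:telescope} with $\mu=0$ yields the error bound.

A column of $\bT_K$ equals $\sum_{i<k}\mathbf y_i$, where the $\mathbf y_i$ follow the iteration in \eqref{eq:iteration} and $\mathbf y_0$ is a column of $\bB$. ReLU networks pass values exactly. By \cite[Prop.~3]{Yar17}, for $Z\ge2$ and $\tau'\in(0,1)$ they approximate the product on $[-Z,Z]^2$ up to an error $\tau'$ with depth and size $\mathcal O(\log(Z/\tau'))$. We use this for the products in $\bS\mathbf y_i$, restricted to the a priori support of $\mathbf y_i$. The computed vectors then satisfy
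\[
\tilde{\mathbf y}_{i+1}=(\Id-\bB\bS)\tilde{\mathbf y}_i+\bB\mathbf r_i,\qquad\|\mathbf r_i\|_2\le\ell^C\tau',
\]
as long as all factors lie in $[-Z,Z]$. Lemma~\ref{lem:precond}(iii) gives $\|\mathbf y_i\|_2\le\ell^C$ and $\|\tilde{\mathbf y}_i-\mathbf y_i\|_2\le\ell^C\tau'$ for $i\le2k$. By induction over $i$, the choices $Z=\ell^{C'}$ and $\tau'=\tau\ell^{-C'}$ with a large constant $C'$ keep the factors in range and ensure \eqref{eq:train}.

One column thus needs depth $\mathcal O(\ell\log(\ell/\tau))$ and $\mathcal O(\ell^{3d+1}\log(\ell/\tau))$ parameters, and the $\ell^d$ columns are computed in parallel. Applied to the single column in \eqref{eq:iteration}, the same argument gives the network in Remark~\ref{rem:relu}. \qed

\section{Proofs in Section~\ref{sec:error}}

\subsection{Proof of Theorem~\ref{th:solution}}\label{app:solution}
Let $\calE^*v$ be the minimizer in \eqref{eq:lod}. It is $a$-orthogonal to $\ker\calI_H|_{V_h}$. Let $\uC\in V_H$ have mean zero and solve $a_H^h(\uC,v)=(f,v)$ for all $v\in V_H$. For $w\in V_h$,
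\[
a(\calE^*\uC,w)=a(\calE^*\uC,\calE^*\calI_Hw)=(f,\calI_Hw).
\]
Hence $a(u_h-\calE^*\uC,w)=(f,w-\calI_Hw)$. Since $\calI_H\calE^*\uC=\uC$, estimate \eqref{eq:I1} gives
\begin{equation}\label{eq:ideal}
\|\nabla(u_h-\calE^*\uC)\|+\|\calE^*\uC-\uC\|\lesssim H\|f\| .
\end{equation}
For $e:=\uC-\uNN$, we have $a_H^h(e,e)=(s_J-a_H^h)(\uNN,e)$. As $0\le s_J-a_H^h\le\eta\,a_H^h$, the Cauchy--Schwarz inequality and \eqref{eq:lodbounds} give $\|\nabla e\|\lesssim\eta\|f\|$. Together with \eqref{eq:ideal} and the Poincar\'e inequality, this bounds $u_h-\uNN$ in $L^2$ up to a constant. This function has mean zero, so the first estimate follows.

With $\calE:=\calE_1\cdots\calE_J$, orthogonality gives
\[
a(\calE v-\calE^*v,\calE v-\calE^*v)=s_J(v,v)-a_H^h(v,v)\le\eta\,a_H^h(v,v).
\]
The second estimate follows from this with $v=\uNN$, from \eqref{eq:ideal}, and from $\|\nabla\calE^*e\|\lesssim\|\nabla e\|$. \qed

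\subsection{Proof of Corollary~\ref{cor:gamblet}}\label{app:gamblet}
Fix $j$, write $s=s_{j-1}$, and let $\calQ$ be the projection on this level. Since $w_{j-1}=\calE_jw_j+y_j$,
\[
s_{j-1}(w_{j-1},w_{j-1})=s_j(w_j,w_j)+\|y_j\|_s^2+2s(\calE_jw_j,y_j).
\]
The function $y_j$ is $s$-orthogonal to $w_j-\calQ w_j$. Definition~\ref{def:accurate} therefore gives
\begin{align*}
|s(\calE_jw_j,y_j)|&\le\delta\,\|\calQ w_j\|_s\|y_j\|_s,\\
(1-\delta)\|\calQ w_j\|_s&\le\|w_j-\calE_jw_j\|_s\le\|w_j-w_{j-1}\|_s+\|y_j\|_s .
\end{align*}
Let $Y:=\sum_js_{j-1}(y_j,y_j)$. Summing over $j$ and using \eqref{eq:square}, we find
\[
|a(w,w)-s_J(w_J,w_J)-Y|\lesssim\delta\,Y+\delta\log\ell\;a(w,w).
\]
By \eqref{eq:choice}, this first implies $Y\lesssim a(w,w)$ and then the assertion. Both the transform and its inverse require one application of each $\calE_j$, which costs $\mathcal O(\ell^{d+1}h_{j-1}^{-d})$ operations by \eqref{eq:exactstep}. The projections cost less. \qed

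\subsection{Proof of Theorem~\ref{th:continuum}}\label{app:continuum}
\emph{Step 1: General coefficients.} Let $v\in V_H$, and let $w$ be the minimizer in \eqref{eq:lod} for $h=0$. By \eqref{eq:nested}, the function $\calI_hw$ satisfies the same constraint, and $w-\calI_hw$ is $a$-orthogonal to $w$. Hence
\begin{equation}\label{eq:hzero}
a_H^0(v,v)\le a_H^h(v,v)\le a_H^0(v,v)+\beta\|\nabla(w-\calI_hw)\|^2 .
\end{equation}
The last term tends to zero as $h\to0$, by \eqref{eq:I1}, \eqref{eq:I2}, and density. It is a quadratic form in $v$ that vanishes on constants, and $V_H$ is finite-dimensional. So \eqref{eq:main} implies \eqref{eq:continuum} for large $J$.

\emph{Step 2: Regularity.} Let $A\in\fA_\eps$ and $h\le\eps$. We claim that every $w\in H^1(D)$ with $-\operatorname{div}(A\nabla w)=g\in L^2(D)$ satisfies
\begin{equation}\label{eq:reg}
\|\nabla(w-\calI_hw)\|\lesssim(h/\eps)^\theta\big(\|\nabla w\|+\eps\|g\|\big).
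\end{equation}
We use the perturbation argument of \cite{BonGL13} in the scaled norms
\[
\|F\|_{(t)}^2:=\sum_\kappa(1+\eps|\kappa|)^{2t}|\hat F(\kappa)|^2 .
\]
Multiplication by $R:=\mathrm{id}-A/\beta$ has norm at most $1-\alpha/\beta$ for $t=0$. For $t=1/4$, we have
\[
\|F\|_{(1/4)}^2\approx\|F\|^2+\eps^{1/2}\int_D\int_{\R^d}\frac{|F(x)-F(y)|^2}{|x-y|^{d+1/2}}\,\mathrm dy\dx .
\]
As $R$ is constant on each pixel $T$, this gives
\[
\|RF\|_{(1/4)}^2\lesssim\|F\|_{(1/4)}^2+\eps^{1/2}\sum_{T\in\calT_\eps}\int_T\frac{|F(x)|^2}{\operatorname{dist}(x,\partial T)^{1/2}}\dx\lesssim\|F\|_{(1/4)}^2 .
\]
The last step is the Hardy inequality in $H^{1/4}$ of the unit cube \cite[Sec.~1.4.4]{Gri85}, scaled to each pixel. By interpolation, multiplication by $R$ has norm at most $1-\alpha/(2\beta)$ with respect to $\|\cdot\|_{(\theta)}$ for some small $\theta\in(0,1/4)$.

Let $\Gamma$ be the $L^2$-orthogonal projection onto periodic gradients. It is a Fourier multiplier with norm one in each $\|\cdot\|_{(t)}$. We have $\nabla w=\Gamma R\nabla w+\beta^{-1}F_0$, where $F_0:=\Gamma(A\nabla w)=\nabla(-\Delta)^{-1}g$. The Neumann series gives
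\[
\|\nabla w\|_{(\theta)}\lesssim\|F_0\|_{(1)}\lesssim\|\nabla w\|+\eps\|g\| .
\]
Splitting the frequencies at $1/h$ and using \eqref{eq:I1} and \eqref{eq:I2}, we obtain
\[
\|\nabla(w-\calI_hw)\|^2\lesssim\sum_\kappa\min\{1,h|\kappa|\}^2|\widehat{\nabla w}(\kappa)|^2\le(h/\eps)^{2\theta}\|\nabla w\|_{(\theta)}^2 ,
\]
which proves \eqref{eq:reg}.

\emph{Step 3: Proof of {\rm(i)}.} The minimizer $w$ from Step~1 satisfies
\[
|a(w,y)|=|a(w,\calI_Hy)|\lesssim H^{-1}\|\nabla w\|\,\|y\|\qquad\text{for all }y\in H^1(D).
\]
So \eqref{eq:reg} applies with $\eps\|g\|\lesssim\|\nabla w\|$. By \eqref{eq:hzero}, we get $a_H^h\le(1+C(h/\eps)^{2\theta})a_H^0$, and \eqref{eq:continuum} follows. For $w=u$, estimate \eqref{eq:reg} and C\'ea's lemma give $\|\nabla(u-u_h)\|\lesssim\eta\|f\|$. Theorem~\ref{th:solution} completes the proof of (i).

\emph{Step 4: Proof of {\rm(ii)} and {\rm(iii)}.} The state at a node $z$ of level $j$ is a function, independent of $z$, of the window $\{A(z+x)\mid|x|_\infty\le2\ell h_j\}$. This follows by induction from $2\ell h_{j-1}+(\ell+1)h_j\le2\ell h_j$.

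Consider a level with $h_j\le\eps$. Within each pixel and in each coordinate direction, identify all node coordinates whose distance from both corresponding faces exceeds $2\ell h_j$. This leaves $\mathcal O(\ell^d)$ classes of nodes per pixel. Nodes in the same class have the same window, so one state per class is computed and stored. There are $\mathcal O(\ell)$ such levels. The levels with $h_j>\eps$ contain at most $\eps^{-d}$ nodes in total. Hence $\mathcal O(\eps^{-d}\ell^{d+1})$ evaluations of $\Psi_\eta$ suffice, which proves (ii).

On every level, only $\mathcal O(\ell^d)$ stored states have a window that meets a given pixel. An update thus takes $\mathcal O(\ell^dJ)$ evaluations, and $J\lesssim\log(H/(\eps\eta))$. This proves (iii). \qed

\section{Proofs in Section~\ref{sec:block}}

\subsection{Proof of Theorem~\ref{th:block}}\label{app:block}
After multiplying the coefficients by a constant, we may assume that $\alpha<1<\beta$.

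\emph{Step 1: Two patterns.} Let $\Gamma$ now be the orthogonal projection of $L^2(\R^d)^d$ onto the closure of $\nabla C_c^\infty(\R^d)$. Away from the origin, the operator $\phi\mapsto e_1\cdot\Gamma(\phi e_1)$ has the convolution kernel
\[
G(x)=\frac{|x|^2-d\,x_1^2}{|S^{d-1}|\,|x|^{d+2}},
\]
where $|x|$ is the Euclidean norm. The kernel decays at infinity, and $G(2e_1)\ne0$ because $d\ge2$.

Let $\phi$ be the difference of the indicator functions of two small dyadic cubes of equal size near $-e_1$ and $-\lambda e_1$. Define $\psi$ in the same way with cubes near $e_1$ and $\lambda e_1$. If $\lambda$ is large and the cubes are small, then $(\Gamma(\phi e_1),\psi e_1)\ne0$. After a change of the sign of $\psi$, if necessary, this number is positive. The functions $b^\pm:=\psi\pm\phi$ have integral zero, are bounded by one, and satisfy
\[
\|\Gamma(b^+e_1)\|^2>\|\Gamma(b^-e_1)\|^2 .
\]
By the Helmholtz decomposition on $\R^d$,
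\[
\|\Gamma(b^+e_1)\|^2=\sup_\chi\int\big(-2b^+\partial_1\chi-|\nabla\chi|^2\big)\dx,\qquad
\|\Gamma(b^-e_1)\|^2=\inf_\zeta\int|b^-e_1-\zeta|^2\dx ,
\]
where $\chi$ ranges over $C_c^\infty(\R^d)$ and $\zeta$ over the divergence-free fields in $C_c^\infty(\R^d)^d$. Fix $\chi$ and $\zeta$ for which the first integral exceeds the second. After a dilation by a power of two, all of $\phi,\psi,\chi,\zeta$ are supported in $Q:=(-1,1)^d$, and
\begin{equation}\label{eq:gap}
p^+:=\frac1{|Q|}\int_Q\big(-2b^+\partial_1\chi-|\nabla\chi|^2\big)\dx\;>\;p^-:=\frac1{|Q|}\int_Q|b^-e_1-\zeta|^2\dx .
\end{equation}
The functions $\phi$ and $\psi$ are supported in $\{x_1<0\}$ and $\{x_1>0\}$, respectively. They are constant on dyadic cubes of side length $2^{-\nu}$, where $\nu$ depends only on $d$.

\emph{Step 2: Their effect on the solution.} Let $t>0$ be small. Consider finitely many disjoint cubes $Q_i=z_i+\rho_iQ$ in the strip $\{0<x_1<1/8\}$, with $\rho_i\le t^2$ and total volume $V$. Let $\xi_i\in[-1,1]$ satisfy $\sum_i\xi_i^2|Q_i|\ge V/2$. For the functions from Step~1, an index $i$ denotes the copy on $Q_i$, as in $\phi_i(x)=\phi((x-z_i)/\rho_i)$. Set
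\begin{equation}\label{eq:Apm}
A^\pm:=1+t\,m^\pm,\qquad m^\pm:=\sum_i\xi_i\,b_i^\pm .
\end{equation}
We claim that, for a suitable $t=t(d,\alpha,\beta)$,
\begin{equation}\label{eq:effect}
(f,u^+-u^-)\ge c\,V .
\end{equation}

Let $-\Delta u_0=f$. Then $\nabla u_0=ge_1$ with $g=\cos(2\pi x_1)/(2\pi)$. The values $g_i:=g(z_i)$ satisfy $g_i\ge c$, and $|g-g_i|\le t^2$ on $Q_i$. In the variational principle
\[
(f,u^+)=\max_v\Big(2(f,v)-\int_DA^+|\nabla v|^2\dx\Big),
\]
we choose $v=u_0+tw$ with $w:=\sum_i\xi_ig_i\rho_i\chi_i$. Since $b^+$ has integral zero, we obtain
\begin{align*}
(f,u^+)&\ge(f,u_0)-t^2\|\nabla w\|^2-t\int_Dm^+\big(g^2+2tg\,\partial_1w+t^2|\nabla w|^2\big)\dx\\
&\ge(f,u_0)+t^2p^+\sum_i\xi_i^2g_i^2|Q_i|-Ct^3V .
\end{align*}
In the dual principle
\[
(f,u^-)=\min\Big\{\int_D|F|^2/A^-\dx\;\Big|\;-\operatorname{div}F=f\Big\},
\]
we choose $F=ge_1+tZ$ with the divergence-free field $Z:=\sum_i\xi_ig_i\zeta_i$. Pointwise,
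\[
\frac{|F|^2}{A^-}=g^2+t\,(2gZ_1-m^-g^2)+t^2\,|m^-ge_1-Z|^2+\mathcal O(t^3),
\]
where the remainder vanishes outside the cubes $Q_i$. Since $\int_DgZ_1\dx=(\nabla u_0,Z)=0$ and $b^-$ has integral zero,
\[
(f,u^-)\le(f,u_0)+t^2p^-\sum_i\xi_i^2g_i^2|Q_i|+Ct^3V .
\]
By \eqref{eq:gap}, we conclude that $(f,u^+-u^-)\ge(ct^2-Ct^3)V$. We now fix $t\le1/2$ so small that \eqref{eq:effect} holds and $[1-t,1+t]\subset[\alpha,\beta]$.

\emph{Step 3: Placement of the cubes.} Let $r\ge2$ be the smallest integer with
\[
2^{-r}\le t^2\qquad\text{and}\qquad N_r:=2^{(r-1)(d-1)}\ge2^dn .
\]
Then $\vartheta:=2^{1-r}\gtrsim n^{-1/(d-1)}$. The assumption $J\ge C\log(2n)$ ensures that $3+\nu+r\le J/2$.

Let $K$ be a dyadic cube of side length $\rho$, and consider its midplane orthogonal to $e_1$. The \emph{slab} of $K$ consists of the points of $K$ within the distance $2^{-r}\rho$ of this plane. It occupies the fraction $\vartheta$ of $K$ and is the union of $N_r$ cubes of the form $z_i+2^{-r}\rho\,Q$, centered on the plane. For $2\le m\le r$, the points of $K$ whose distance from the plane lies between $2^{-m}\rho$ and $2^{1-m}\rho$ occupy the fraction $2^{1-m}$ of $K$. They are tiled by dyadic cubes of side length $2^{-m}\rho$. We call all these dyadic cubes the \emph{successors} of $K$. They tile the complement of the slab.

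The dyadic cubes of side length $H/8$ in the strip are declared \emph{active}. Recursively, a successor of an active cube is active if its side length is at least $2^{\nu+r}\eps$. The family $(Q_i)$ consists of the cubes in the slabs of all active cubes. These cubes are disjoint and have $\rho_i\le t^2$, and the patterns $\phi_i,\psi_i$ are constant on pixels. We claim that
\begin{equation}\label{eq:volume}
V\gtrsim\min\{1,J\vartheta\}.
\end{equation}

To see this, follow a uniformly distributed point of the strip through the successors, at first ignoring the restriction on their size. In each generation, the point falls into the slab with probability $\vartheta$, or descends by $m$ dyadic levels with probability $2^{1-m}$, independently of its history. It reaches a slab after exactly $j$ descents with probability $\vartheta(1-\vartheta)^j$. Conditioned on this event, each descent has a mean of at most $\sum_{m\ge2}m\,2^{1-m}=3$. If $j\le J/12$, Markov's inequality shows that the total descent is at most $J/2$ with conditional probability at least $1/2$. In that case, the cube that has been reached has side length at least $2^{J/2-3}\eps\ge2^{\nu+r}\eps$, so it is active. Since the strip has volume $1/8$,
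\[
V\ge\frac1{16}\sum_{0\le j\le J/12}\vartheta(1-\vartheta)^j\ge\frac1{16}\big(1-(1-\vartheta)^{J/12}\big),
\]
which proves \eqref{eq:volume}.

\emph{Step 4: Choice of the signs.} We use the following consequence of Definition~\ref{def:block}. If a dyadic cube is partitioned into dyadic cubes, and two coefficients have the same state on each part, then they have the same state on the whole cube.

We choose the numbers $\xi_i$ by induction from small to large active cubes $K$, in such a way that the coefficients \eqref{eq:Apm} satisfy $\sigma_K(A^+)=\sigma_K(A^-)$. Suppose that this has been done for all active successors of $K$. On the other successors, $A^\pm=1$. Number the cubes in the slab of $K$ by $1,\dots,N_r$. For $\xi,\xi'\in[-1,1]^{N_r}$, let $A^\pm[\xi,\xi']$ be the coefficient on $K$ that equals $A^\pm$ on the successors and equals $1+t(\xi_i\phi_i+\xi_i'\psi_i)$ on $Q_i$.

The restriction of $A^+[\xi,\xi']$ to the left half of $K$ does not depend on $\xi'$. The states of the $2^{d-1}$ left children therefore define a continuous map
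\[
\Phi\colon[-1,1]^{N_r}\to\R^{n'},\qquad n':=2^{d-1}n\le N_r/2,
\]
of the variable $\xi$. For $y=(y_0,\dots,y_{n'})$ on the unit sphere $S^{n'}$, divide $[0,N_r]$ into consecutive intervals of lengths $N_ry_0^2,\dots,N_ry_{n'}^2$. Consider the step function that equals $\operatorname{sign}y_j$ on the $j$th interval, and let $\xi_i(y)$ be its integral over $(i-1,i)$. The map $y\mapsto\xi(y)$ is continuous and odd, and all but at most $n'$ entries of $\xi(y)$ equal $\pm1$. The Borsuk--Ulam theorem, applied to $y\mapsto\Phi(\xi(y))$, yields $\xi\in[-1,1]^{N_r}$ with
\[
\Phi(\xi)=\Phi(-\xi),\qquad\sum_{i=1}^{N_r}\xi_i^2\ge N_r/2 .
\]
For this $\xi$, we have
\[
\sigma_K\big(A^+[\xi,\xi]\big)=\sigma_K\big(A^+[-\xi,\xi]\big)=\sigma_K\big(A^-[-\xi,\xi]\big).
\]
The first equality holds because the left children have the same states and the right children carry the same coefficient. The second holds because the coefficients agree on the pixels of the slab and have the same state on every successor. On $Q_i$, the first and the last coefficient equal $1+t\xi_ib_i^+$ and $1+t\xi_ib_i^-$, respectively. This is the form \eqref{eq:Apm}, and the induction is complete.

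Outside the strip, $A^+=A^-=1$. So the two coefficients have the same state on every dyadic cube of side length $H/8$, and hence on every $K\in\calT_H$. The hypotheses of Step~2 hold, and \eqref{eq:effect} and \eqref{eq:volume} give
\[
\|u^+-u^-\|\gtrsim(f,u^+-u^-)\gtrsim\min\{1,J\,n^{-1/(d-1)}\}.\qed
\]

\subsection{Proof of Proposition~\ref{prop:block}}\label{app:blockupper}
Fix an integer $r\ge1$. For a dyadic cube $K$, let $X(K)$ be the space of all $v\in H^1(K)$ with the following property. For every dyadic cube $K'\subset K$ of side length $\rho\ge\eps$, the trace of $v$ on $\partial K'$ is continuous and piecewise multilinear on the mesh of size $2^{-r}\rho$. Let $\sigma_K(A)$ be the matrix of the quadratic form that assigns to such a trace on $\partial K$ the least energy of its extensions in $X(K)$. This matrix has $\mathcal O(2^{2r(d-1)})$ entries and depends continuously on $A|_K$. It is obtained by adding the forms of the children and minimizing over the values on the interior faces. So we have a block scheme.

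Let $X\subset H^1(D)$ consist of the functions whose restrictions to all $K\in\calT_H$ lie in $X(K)$. Let $\Pi v$ be the piecewise constant function whose value on $K\in\calT_H$ is the mean of $v$ over $\partial K$. Then $\|v-\Pi v\|\lesssim H\|\nabla v\|$. Let $\tilde u\in X$ solve $a(\tilde u,v)=(f,\Pi v)$ for all $v\in X$, normalized so that $\Pi\tilde u$ has mean zero. The traces of $\tilde u$ on the faces of $\calT_H$ are determined by $f$ and the states, and the scheme returns $\Pi\tilde u$. By Strang's lemma and the Poincar\'e inequality,
\begin{equation}\label{eq:strang}
\|u-\Pi\tilde u\|\lesssim H\|f\|+\inf_{v\in X}\|\nabla(u-v)\| .
\end{equation}

By Meyers' estimate \cite{Mey63}, there is $p=p(d,\alpha,\beta)>2$ with $\|\nabla u\|_{L^p}\lesssim\|f\|$. We expand
\[
u=\calI_{2^{-r}H}u+\sum_{\rho\le H}w_\rho,\qquad w_\rho:=(\calI_{2^{-r-1}\rho}-\calI_{2^{-r}\rho})u,
\]
where $\rho$ runs over the dyadic mesh sizes. Let $y_\rho\in V_{2^{-r-1}\rho}$ agree with $w_\rho$ at the nodes on the faces of $\calT_{\max\{\rho,\eps\}}$ and vanish at all other nodes. The inverse inequality and \eqref{eq:I1} in $L^p$ give $\|\nabla y_\rho\|_{L^p}\lesssim\|\nabla u\|_{L^p}$. The support of $y_\rho$ has measure $\mathcal O(2^{-r}\min\{1,\rho/\eps\})$. H\"older's inequality therefore yields
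\[
\sum_{\rho\le H}\|\nabla y_\rho\|\lesssim J\,2^{-r(1/2-1/p)}\|f\| .
\]
The function $v:=u-\sum_\rho y_\rho$ belongs to $X$. Indeed, on the faces of $\calT_{\rho'}$ with $\eps\le\rho'\le H$, the terms $w_\rho-y_\rho$ with $\rho\le\rho'$ vanish, and all remaining terms lie in $V_{2^{-r}\rho'}$.

We insert $v$ into \eqref{eq:strang} and choose $r$ as large as $n$ permits. This proves the assertion with $\gamma=(1/2-1/p)/(2d-2)$. If $n$ is too small to allow $r=1$, the scheme that returns zero satisfies the bound. \qed

\end{document}
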